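# The Price of Learning from Winners in Winner-takes-all Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poisson crowd with mean size $n$ repeatedly plays a winner-takes-all game with $K$ actions, possibly with chance moves. The crowd is not told the game and follows a public learning rule that depends only on past winning actions. One additional player knows the game. Against equilibrium play she would win at most a fraction $1/n$ of the rounds. We show that if $K\ge\beta n/\log n$ with $\beta>2$, the best guarantee that any rule can give across games is $(\log n-\Theta(\log\log n))/n$. If $K\le\beta n/\log n$ with $\beta<1$, it is $O(1/n)$. The logarithmic upper bound is achieved by an imitation rule that, left alone, plays near Nash equilibrium in most rounds of every winner-takes-all game. Global cumulative imitation without similarity weighting has no comparable guarantee: in a deterministic game with $O(n^3)$ actions, one player wins almost every round against it.

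*JEL codes:* C72, C73, D83.

*Key words:* Learning, imitation, Poisson games, calibration, strategic teaching, lower bounds.

## 1. Introduction

Contests usually publicize the winning entry and little else. Participants who learn from such announcements can benefit from the experience of a whole population. They also depend on a signal that one well-informed competitor may be able to shape.

Mohlin, Östling & Wang (2020) study this environment in *winner-takes-all (WTA)* games, where at most one player receives a fixed prize. Their model of *global cumulative imitation (GCI)* uses only past winning numbers and requires no knowledge of the game. Without similarity weighting, it is approximated by a perturbed replicator dynamic. For the lowest unique positive integer (LUPI) game, they prove that the only point to which it can converge is a perturbed Nash equilibrium.

One would like to strengthen this conclusion in two ways. Learning from winners should lead to equilibrium in all WTA games. It should also protect the learners as equilibrium play does, so that a single clever player cannot win much more than an equal share of the prizes. In this paper, we show that the first goal is attainable and we determine how close one can come to the second.

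We consider a Poisson crowd with mean size $n$, together with one *outsider* who knows the game and submits one of $K$ numbers per round. The crowd may use any rule that maps past winning numbers to a mixed strategy. Games may contain chance moves.

Our main result is a lower bound for all such rules. Once $K$ exceeds roughly $2n/\log n$, every rule lets the outsider win at least $\log n-O(\log\log n)$ times an equal share in some game. The rule need not be imitative, converge or have limited memory. The outsider plays so that the announcements have exactly the same distribution in many different games, and unlimited data therefore never reveal where her advantage lies.

The bound is tight, including its leading constant. We define a rule, *calibrated imitation*, that holds every outsider to $\log n-\log\log n+1+o(1)$ times an equal share in every WTA game. Without an outsider, it plays near Nash equilibrium in most rounds.

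Two further findings complete the picture. First, the logarithm can be avoided when $K$ is at most a fixed fraction, less than one, of $n/\log n$. A rule that learns exact equilibria in all games, however, must concede it already with four numbers. Second, GCI is far from optimal. We construct a deterministic game in which the outsider wins a fraction $1-3/n$ of all rounds against GCI without similarity weighting.

The question is closest to that of Duersch, Oechssler & Schipper (2012, 2014), who characterize the symmetric two-player games in which particular imitation rules can be beaten. Ueda (2022) considers such rules with more players. Feldman, Kalai & Tennenholtz (2010) show that a player who sees her opponent's actions, but no payoffs, can asymptotically secure a draw in any symmetric zero-sum game. Ablin & Cohen (2025) extend this to Markov games, and Ge et al. (2024) ask when one learner can secure an equal share in a known multiplayer game. In these papers the learner observes what the opponents do. Our crowd sees one anonymous winning number, and Remark 1 shows that this anonymity causes the logarithmic loss.

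The proofs use several existing ideas. Schipper (2022) shows that uncoupled rules converging to equilibrium can be exploited by an opponent who pretends to be in another game. Our Proposition 4 follows that logic, whereas Proposition 1 requires no convergence. The fixed-point construction in calibrated imitation adapts deterministic calibration and its link to Nash equilibrium (Kakade & Foster, 2008, Foster & Hart, 2018, 2021). We combine it with the quadratic potential of Blackwell (1956) and Hart & Mas-Colell (2000), and with importance weighting as in Auer et al. (2002). The new ingredients are the indistinguishable games of Proposition 1, the Poisson inequality of Lemma A2 and the example of Proposition 5.

Section 2 sets up the model. Sections 3 and 4 give the lower and upper bounds. Section 5 treats smaller strategy sets, Section 6 treats GCI, and Section 7 concludes. Proofs are in Appendix A.

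## 2. Theoretical Framework

### *2.1. WTA Games*

Let $S=\{1,\dots,K\}$, and let $\Delta$ be the set of mixed strategies. If the crowd uses $p\in\Delta$, the numbers $X_k$ of its members choosing each $k$ are independent Poisson variables with means $x_k=np_k$ (Myerson, 1998). Logarithms are natural.

A *WTA game* specifies, for each vector of counts $X$, the probability $\kappa_k(X)$ that $k$ is the winning number. We require $\sum_k\kappa_k(X)\le1$, and $\kappa_k(X)=0$ if $X_k=0$. With the remaining probability nobody wins. A prize of 1 goes to a uniformly drawn player among those who chose the winning number. The game is *deterministic* if $\kappa$ takes only the values 0 and 1, as in Mohlin et al. (2020).

Let $\mathbf e_j$ be the $j$th unit vector. The payoff to an additional player who chooses $k$, and the probability that $k$ wins when she chooses $j$, are respectively

$$\pi_k(p)=\mathbb E\,\frac{\kappa_k(X+\mathbf e_k)}{X_k+1},\qquad w_k(p;j)=\mathbb E\,\kappa_k(X+\mathbf e_j).$$

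Both are continuous in $p$. The Poisson identity $\mathbb E[X_jf(X)]=x_j\mathbb E f(X+\mathbf e_j)$ gives

$$\mathbb E\,\kappa_k(X)=x_k\pi_k(p),\qquad \mathbb E[X_j\kappa_k(X)]=x_jw_k(p;j).\tag{1}$$

In particular, the average payoff $\bar\pi(p)=\sum_kp_k\pi_k(p)$ is at most $1/n$. A strategy $p$ is a *Nash equilibrium* if $\pi_k(p)\le\bar\pi(p)$ for all $k$. Equilibrium play thus holds any additional player to $1/n$.

### *2.2. Learning from Winners*

The same game is played in rounds $t=1,2,\dots$, with a fresh Poisson draw in each round. After round $t$, the outcome $k^*(t)\in S\cup\{\emptyset\}$ is announced.

A *learning rule* $\rho$ maps each history $(k^*(1),\dots,k^*(t-1))$ to a strategy $p(t)\in\Delta$. It may depend on $n$ and $K$, but not on the game. The definition excludes learning from one's own payoffs and secret correlation within the crowd. It includes GCI with any similarity window, precision and common initial attractions.

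A rule *learns equilibrium* in a game if, when the crowd plays alone, the time average of the distance from $p(t)$ to the set of Nash equilibria tends to zero almost surely.

### *2.3. The Outsider*

The outsider knows the game, the rule and the past. In each round she chooses one number $j(t)$, simultaneously with the crowd. Let $Y_T$ be the number of prizes she wins in the first $T$ rounds. The *exposure* of a rule, and the least possible exposure, are

$$V(\rho)=\sup\ \limsup_{T\to\infty}\frac{\mathbb E Y_T}{T},\qquad V^*(n,K)=\inf_\rho V(\rho).$$

The supremum is over all WTA games on $S$ and all strategies of the outsider. The game that awards the prize to a random participant shows that $V^*(n,K)\ge(1-e^{-n})/n$.

## 3. A Lower Bound for Every Learning Rule

**Proposition 1.** *Let $n$ be sufficiently large, let $m=\lceil n/(\log n-4\log\log n)\rceil$, and let $K\ge2m+1$. There are WTA games $G_1,\dots,G_m$ with chance moves, each with a strategy for the outsider, such that the following holds for every learning rule.*

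1. *The sequence of announcements has the same distribution in all $m$ games.*
2. *In every round, the outsider's winning probability, averaged over the $m$ games, is at least $(\log n-4\log\log n-3)/n$.*

*Consequently,*

$$V^*(n,K)\ge\frac{\log n-4\log\log n-3}{n}.$$

The games are variants of LUPI. A number $i\le m$ *qualifies* if exactly one player chooses it, nobody chooses its *veto number* $m+i$, and an independent coin with success probability $1/\log n$ succeeds. The lowest qualifying number wins. In $G_k$, number $k$ is exempt from the coin toss.

The outsider hides this exemption by mixing between $k$ and its veto. Number $k$ then wins exactly as often as it would without the exemption, but its prizes go to her. If there is usually a winner, the average number wins with probability about $1/m\approx(\log n)/n$.

The crowd could respond by avoiding or vetoing all $m$ numbers. The outsider therefore also plays, with small probability, the number that the crowd covers least. The main step of the proof is to combine these two tactics without leaving any statistical trace of $k$.

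## 4. Calibrated Imitation

### *4.1. The Learning Rule*

Like GCI, our rule reinforces winning numbers and chooses roughly in proportion to attractions. It differs in keeping separate accounts that weight past rounds according to the strategy the crowd was using at the time.

Enumerate the monomials in $p_1,\dots,p_K$, and let $f_i(p)$ be $2^{-i}$ times the $i$th monomial, $i=1,2,\dots$. Then $\sum_if_i(p)^2\le1$ on $\Delta$.

*Updating rule.* With $I\{\cdot\}$ denoting an indicator, define reinforcements and accounts by

$$g_k(t)=\frac{I\{k^*(t)=k\}}{p_k(t)}-I\{k^*(t)\neq\emptyset\},\qquad R_{ik}(t)=\sum_{s<t}f_i(p(s))\,g_k(s).\tag{2}$$

The attraction of $k$ at a candidate strategy $p$ is $A_k(t,p)=\sum_if_i(p)R_{ik}(t)^+$, where $a^+=\max\{a,0\}$.

*Choice rule.* Let $\varepsilon_t=t^{-1/4}/2$. The crowd plays the lexicographically smallest solution $p\in\Delta$ of

$$p_k=(1-\varepsilon_t)\frac{A_k(t,p)+1}{\sum_l(A_l(t,p)+1)}+\frac{\varepsilon_t}{K},\qquad k\in S.\tag{3}$$

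The attractions are continuous in $p$, so the set of solutions is compact, and it is non-empty by Brouwer's theorem.

### *4.2. Equilibrium and Exposure*

Let $\omega(n)$ be the positive solution of $\omega e^\omega=n$. Thus $\omega(n)=\log n-\log\log n+o(1)$.

**Proposition 2.** *For every $n>0$, every $K$ and every WTA game, calibrated imitation has the following properties.*

1. *It learns equilibrium.*
2. *For every strategy of the outsider, almost surely*
$$\limsup_{T\to\infty}\frac{Y_T}{T}\le\frac{\omega(n)+1}{n}.$$

Together, Propositions 1 and 2 show that for fixed $\beta>2$ and $K\ge\beta n/\log n$,

$$nV^*(n,K)=\log n-\Theta(\log\log n).$$

The upper bound does not depend on $K$. For $n=53{,}783$, the population size in the Swedish LUPI game (Östling et al., 2011), it is less than ten times an equal share.

To see why a logarithm appears, note that the rule copies every number that wins. The outsider can therefore do much better than her imitators only if her presence makes them lose. This requires that she exploit the event that hardly anyone in the crowd chooses her numbers. Once more than $\log n$ imitators choose them on average, that event has probability below about $1/n$.

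**Remark 1.** *Suppose that the crowd is also told whether the outsider won. If it runs calibrated imitation on her wins alone, recording all other rounds as $\emptyset$, then $\limsup Y_T/T\le1/n$ almost surely in every WTA game. One extra bit per round thus removes the logarithm.*

## 5. Smaller Strategy Sets

With fewer numbers, the crowd can afford to keep more than $\log n$ players on each of them.

**Proposition 3.** *Let $H(s)=1-s+s\log s$. For all $n$ and $K$, and all $\alpha,s\in(0,1)$,*

$$V^*(n,K)\le\frac1{\alpha sn}+\exp\left(-(1-\alpha)H(s)\frac nK\right).$$

*In particular, $V^*(n,K)=O(1/n)$ if $K\le\beta n/\log n$ for a fixed $\beta<1$, and $nV^*(n,K)\to1$ if $K=o(n/\log n)$.*

The change from constant to logarithmic loss therefore occurs at $K=\Theta(n/\log n)$. The protection in Proposition 3 comes from permanent trembles, which a rule that learns exact equilibria cannot use.

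**Proposition 4.** *Let $n$ be sufficiently large and let $K\ge4$. If $\rho$ learns equilibrium in every WTA game on $S$, including those with chance moves, then*

$$V(\rho)\ge(1-e^{1-n/2})\,\frac{\log n-\log\log n}{n}.$$

Among such rules, calibrated imitation thus has the least possible exposure up to an additive term $(1+o(1))/n$.

**Remark 2.** *Rules that learn equilibrium in LUPI suffer a logarithmic loss even without chance moves. If $K\ge2n/\log n$, there is a deterministic game in which the outsider wins with long-run frequency at least $(1-n^{-1/2})(\log n)/(2n)$ against every such rule.*

## 6. Global Cumulative Imitation

We now consider GCI with proportional choice, and without similarity weighting or noise. Starting from arbitrary positive attractions,

$$A_k(t+1)=A_k(t)+I\{k^*(t)=k\},\qquad p_k(t)=\frac{A_k(t)}{\sum_lA_l(t)}.\tag{4}$$

**Proposition 5.** *For every sufficiently large $n$, there is a deterministic WTA game with $K=4\lceil n^3\rceil$ in which, for all positive initial attractions, the outsider has a strategy against (4) such that almost surely*

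$$\liminf_{T\to\infty}\frac{Y_T}{T}\ge1-\frac3n.$$

In this game, numbers lie on a circle, and the leading number wins provided that someone is close behind it. The outsider moves forward before her imitators catch up, and they supply the follower she needs. When she returns to a number, its share of the attractions has become negligible again.

GCI therefore has almost the largest exposure possible, although the same feedback suffices to reduce exposure to about $(\log n)/n$.

## 7. Concluding Remarks

Winning numbers contain enough information for a Poisson crowd to learn equilibrium in any WTA game. With large strategy sets, they do not contain enough to hold one informed player to an equal share. The unavoidable factor is asymptotically $\log n$.

These are worst-case results. Our games are constructed for the purpose, and calibrated imitation is a benchmark for which we claim neither behavioral realism nor fast convergence. We leave open the location of the threshold between $n/\log n$ and $2n/\log n$, and whether Proposition 1 holds without chance moves.

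## Appendix A: Proofs

### *Proof of Proposition 1*

Let $\ell=\log n$ and $\delta=1/\ell\le1/2$. Consider the games $G_k$ of Section 3. Number $K$ never wins and vetoes nothing.

Fix the crowd's current strategy $p$, which the outsider can compute. For $i\le m$, put $z_i=\exp(-x_i-x_{m+i})$, and let $j$ be the smallest maximizer of $z_i$. Since $x_j+x_{m+j}\le n/m\le\ell-4\log\ell$,

$$x_j\le\ell,\qquad z_j\ge\ell^4/n.\tag{A1}$$

Define

$$\varphi_j=\delta z_j\left(\delta^2+(1-\delta^2)x_j\right),\qquad\varphi_i=\delta x_iz_i\quad(i\ne j).$$

All these numbers are at most $\delta$. Put $Q_i=\prod_{l\le i}(1-\varphi_l)$ and $\hat w_i=\varphi_iQ_{i-1}$. None of these quantities depends on $k$. We construct a mixed action in $G_k$ under which each $i\le m$ wins with probability $\hat w_i$.

*Masks.* For $0\le\theta\le\max\{1,x_k\}$, define the *$\theta$-mask* as follows.

- If $\theta\le1$, play $k$ with probability $\theta$, and otherwise play $m+k$.
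- If $\theta>1$, play $K$ with probability $\theta/x_k$, and otherwise play $m+k$.

In both cases, $k$ qualifies with probability $\theta z_k$, and the qualification of other numbers is unaffected. If $\theta\le1$, the outsider receives the prize whenever $k$ wins.

*The case $k=j$.* She uses the mask with $\theta=\varphi_j/z_j$, which is at most 1 by (A1). Numbers then qualify independently with probabilities $\varphi_i$. The winning number has distribution $\hat w$, and her payoff is $\hat w_k$.

*The case $k\ne j$.* Put $b=x_kz_k\le1/e$, and define

$$\gamma=\begin{cases}\delta^2\,\dfrac{1-\delta z_j}{1-\varphi_j}&\text{if }j<k,\\[2ex]\delta^2\,\dfrac{1-\delta b}{1-b}&\text{if }k<j,\end{cases}\qquad\quad\theta=x_k\,\frac{\delta-\gamma}{1-\gamma}.$$

Then $\gamma\le2\delta^2\le\delta$ and $0\le\theta\le\delta x_k$. Moreover,

$$\gamma b+(1-\gamma)\theta z_k=\delta b=\varphi_k.\tag{A2}$$

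She plays $j$ with probability $\delta^2$ if $j<k$, and with probability $\gamma$ if $k<j$. Call this event $Z$. Otherwise she uses the $\theta$-mask.

Given $Z$, numbers $j$ and $k$ qualify independently with probabilities $\delta z_j$ and $b$. Given its complement, they qualify independently with probabilities $\delta x_jz_j$ and $\theta z_k$. Every other number $i$ qualifies with probability $\varphi_i$, independently of her action and of all other numbers.

If $j<k$, then $j$ qualifies with probability $\varphi_j$. Given that it fails, $Z$ has probability $\gamma$, so $k$ qualifies with probability $\varphi_k$ by (A2).

If $k<j$, then $k$ qualifies with probability $\varphi_k$ by (A2). Given that it fails, $Z$ has probability $\gamma(1-b)/(1-\delta b)=\delta^2$, so $j$ qualifies with probability $\varphi_j$.

Thus every $i$ qualifies with probability $\varphi_i$, given that no lower number does. The winning number has distribution $\hat w$ in every $G_k$, and part 1 follows by induction over rounds.

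*Payoffs.* If $k\ne j$, the outsider wins with number $j$ with probability

$$Q_{j-1}\,\delta^2\cdot\delta z_j\ge Q_m\,\ell/n.$$

If also $x_k\le\ell$, then $\theta\le1$, and she wins with number $k$ with probability

$$Q_{k-1}(1-\gamma)\theta z_k=Q_{k-1}(\delta-\gamma)b\ge(1-2\delta)\hat w_k.$$

The numbers with $x_k>\ell$ differ from $j$, and their total winning probability is at most $\delta e^{-\ell}\sum_kx_k\le\delta$. Since $\sum_k\hat w_k=1-Q_m$, her payoffs in the $m$ games sum to at least

$$\frac{(m-1)\ell}{n}\,Q_m+(1-2\delta)(1-Q_m)-\delta\ \ge\ 1-3\delta.$$

Here we used $(m-1)\ell\ge n$, which holds for large $n$.

This bound holds for every $p$, and $p(t)$ has the same distribution in all the games. Finally, $n/m\ge(\ell-4\log\ell)(1-\ell/n)$, so for large $n$,

$$\frac{n(1-3\delta)}m\ge\ell-4\log\ell-3+\frac{12\log\ell}\ell-\frac{\ell^2}n\ge\ell-4\log\ell-3.$$

This proves part 2. The bound on $V^*$ follows because the upper limit of a finite sum is at most the sum of the upper limits. ∎

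### *Two Lemmas*

**Lemma A1.** *Under (2) and (3), $R_{ik}(t)\le4Kt^{3/4}$ for all $i$, $k$ and $t$, along every sequence of announcements.*

**Proof.** Let $\Phi(t)=\sum_{i,k}(R_{ik}(t)^+)^2$. Write $A_k=A_k(t,p(t))$ and $\bar A=\sum_kA_k$. The Cauchy–Schwarz inequality gives $\bar A\le\sqrt{K\Phi(t)}$. Since $((a+b)^+)^2\le(a^++b)^2$,

$$\Phi(t+1)\le\Phi(t)+2\sum_kA_kg_k(t)+\sum_kg_k(t)^2.$$

Both sums vanish if nobody wins. If $l$ wins, then (3) gives

$$\sum_kA_kg_k(t)=\frac{A_l}{p_l(t)}-\bar A\le\frac{\bar A+K}{1-\varepsilon_t}-\bar A\le2\varepsilon_t\bar A+2K,$$

and $\sum_kg_k(t)^2\le K+K^2/\varepsilon_t^2$. Hence

$$\Phi(t+1)\le\Phi(t)+2t^{-1/4}\sqrt{K\Phi(t)}+9K^2t^{1/2}.$$

If $\Phi(t)\le16K^2t^{3/2}$, the right-hand side is at most $16K^2t^{3/2}+17K^2t^{1/2}\le16K^2(t+1)^{3/2}$. Since $\Phi(1)=0$, the lemma follows by induction. ∎

**Lemma A2.** *Fix a WTA game, $p,q\in\Delta$ and $\alpha\in(0,1]$. Suppose that*

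$$\sum_jq_jw_k(p;j)\le p_k/\alpha\quad\text{for all }k,$$

*and let $v=\sum_kq_k\pi_k(p)$.*

1. *If $\alpha=1$, then $v\le(\omega(n)+1)/n$.*
2. *If $x_k\ge\xi>0$ for all $k$, then $v\le1/(\alpha sn)+e^{-\xi H(s)}$ for every $s\in(0,1)$.*

**Proof.** If $p_k=0$, then $q_k\pi_k(p)\le q_kw_k(p;k)=0$. We may therefore restrict all sums to $B=\{k:p_k>0,\ q_k>0\}$. Put

$$r_k=q_k/x_k,\qquad L=\sum_{j\in B}r_jX_j.$$

By (1),

$$v=\sum_kr_k\,\mathbb E\,\kappa_k(X),\qquad\mathbb E[L\kappa_k(X)]\le\frac{x_k}{\alpha n}.\tag{A3}$$

Whenever $\kappa_k(X)>0$, we have $X_k\ge1$ and hence $r_k\le L$.

*Part 1.* Write $\omega=\omega(n)$. If $\sum_kx_k\le\omega$, then (A3) gives $v\le\sum_k\mathbb E[L\kappa_k(X)]\le\omega/n$.

Otherwise, by continuity, there is $s>0$ such that the weights $\lambda_k=\min\{1,r_k/s\}$ satisfy $\sum_k\lambda_kx_k=\omega$. Since $\lambda_kx_k\le q_k/s$, we have $s\omega\le1$. Whenever $\kappa_k(X)>0$,

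$$r_k\le\lambda_kL+(s-L)^+.$$

For $r_k\ge s$ this follows from $r_k\le L$. For $r_k<s$ it follows from $r_k-\lambda_kL=\lambda_k(s-L)$. Multiply by $\kappa_k(X)$, sum over $k$ and take expectations. Since $\sum_k\kappa_k\le1$, (A3) yields

$$v\le\frac\omega n+\mathbb E(s-L)^+.$$

Now $(s-L)^+\le s(1-\sum_j\lambda_jX_j)^+\le s\prod_j(1-\lambda_j)^{X_j}$, with $0^0=1$. The last expression has expectation $se^{-\omega}=s\omega/n\le1/n$.

*Part 2.* Whenever $\kappa_k(X)>0$, we have $r_k\le r_kL/s+I\{L<s\}$, because $r_k\le L$ and $s<1$. The same summation gives

$$v\le\frac1{\alpha sn}+\Pr(L<s).$$

Let $\theta=\xi\log(1/s)$. Since $r_j\le1/\xi$, concavity gives $1-e^{-\theta r_j}\ge r_j\xi(1-s)$. As $\sum_jx_jr_j=1$,

$$\Pr(L<s)\le e^{\theta s}\,\mathbb Ee^{-\theta L}\le e^{\theta s-\xi(1-s)}=e^{-\xi H(s)}.\qquad∎$$

### *Proof of Proposition 2*

By Lemma A1, every monomial $f$ and every $k$ satisfy

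$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}f(p(t))\,g_k(t)\le0.\tag{A4}$$

Since $|g_k(t)|=O(t^{1/4})$, the martingale strong law allows us to replace $g_k(t)$ by its conditional expectation given the past and, if the outsider is present, $j(t)$. Almost surely, this is valid for all monomials at once. We also use the fact that each non-negative continuous function on $\Delta$ is a uniform limit of non-negative combinations of monomials, namely its Bernstein polynomials.

*Part 1.* Without an outsider, (1) shows that the conditional expectation of $g_k(t)$ is $n(\pi_k(p(t))-\bar\pi(p(t)))$. Every weak limit point $\mu$ of the empirical distributions of $p(t)$ therefore satisfies

$$\int f(p)\,(\pi_k(p)-\bar\pi(p))\,d\mu\le0$$

for all non-negative continuous $f$. Taking $f=(\pi_k-\bar\pi)^+$ shows that $\mu$ is concentrated on Nash equilibria. Since $\Delta$ is compact and the distance to the equilibrium set is continuous, the time average of this distance tends to zero.

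*Part 2.* Choose a subsequence along which $Y_T/T$ tends to its upper limit and the empirical distribution of $(p(t),j(t))$ converges weakly to some $\mu$. By the martingale strong law, that upper limit equals $\int\pi_j(p)\,d\mu$.

Apply (A4) to the monomials $f(p)p_k$. This gives

$$\int f(p)\Big(w_k(p;j)-p_k\sum_lw_l(p;j)\Big)\,d\mu\le0$$

for all non-negative continuous $f$. Let $q=q(p)$ be the conditional distribution of $j$ given $p$ under $\mu$. For almost every $p$ and all $k$,

$$\sum_jq_jw_k(p;j)\ \le\ p_k\sum_l\sum_jq_jw_l(p;j)\ \le\ p_k.\tag{A5}$$

Part 1 of Lemma A2 gives $\sum_jq_j\pi_j(p)\le(\omega(n)+1)/n$. Integrating over $p$ completes the proof. ∎

### *Proof of Remark 1*

Lemma A1 holds for every sequence, so the preceding argument applies with $I\{j=k\}\pi_k(p)$ in place of $w_k(p;j)$. With $v=\sum_kq_k\pi_k$, the first inequality in (A5) becomes $q_k\pi_k\le p_kv$. Hence

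$$v^2\le\sum_kq_k\pi_k^2\le v\,\bar\pi(p)\le v/n.\qquad∎$$

### *Proof of Proposition 3*

Let $\hat p(t)$ be the strategy that (2) and (3) compute from the announcements, and let the crowd play $p_k(t)=\alpha\hat p_k(t)+(1-\alpha)/K$. Lemma A1 still applies to $\hat p$. The argument leading to (A5) now gives $\sum_jq_jw_k(p;j)\le\hat p_k\le p_k/\alpha$. Part 2 of Lemma A2, with $\xi=(1-\alpha)n/K$, bounds $\limsup Y_T/T$ almost surely. Since $Y_T/T\le1$, the same bound holds for the exposure.

If $K\le\beta n/\log n$ with $\beta<1$, choose $\alpha$ and $s$ so small that $(1-\alpha)H(s)\ge\beta$. The exponential term is then at most $1/n$. If $K=o(n/\log n)$, it is $o(1/n)$ for all fixed $\alpha$ and $s$. Letting $\alpha,s\to1$ and using the lower bound in Section 2.3 gives $nV^*\to1$. ∎

### *Proof of Proposition 4*

Again let $\ell=\log n$ and $\delta=1/\ell$. In the game $G$, number 1 wins if exactly one player chooses it and nobody chooses 2. If 1 does not win, then 3 wins provided that it is chosen. No other number ever wins. The game $G'$ is the same, except that 1 also needs a coin with success probability $\delta$ to succeed.

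Consider any equilibrium of $G'$. Since $\pi_1>0$, only 1 and 3 are played. Also $x_1>0$, since otherwise $\pi_1=\delta>1/n$. By Jensen's inequality,

$$\frac1n\ge\pi_3\ge\frac12\,\mathbb E\frac1{X_3+1}\ge\frac1{2(x_3+1)}.$$

Thus $x_3\ge n/2-1$, and the probability $\bar w=n\bar\pi$ that someone wins is at least $1-e^{1-n/2}$. From $\delta e^{-x_1}=\bar w/n$ we obtain $\ell-\log\ell\le x_1\le\ell-1$ for large $n$.

In $G$, let the outsider use the $\delta x_1$-mask for number 1, with 2 as the veto number. For every $p$, the announcement then has the same distribution as in $G'$ without an outsider. Since $\rho$ learns equilibrium in $G'$, the average distance from $p(t)$ to the equilibria of $G'$ tends to zero.

Near these equilibria $\delta x_1\le1$, so she receives every prize won by number 1. Her payoff there is the continuous function $\delta x_1e^{-x_1-x_2}$. At each equilibrium it equals $x_1\bar w/n$, which is at least the stated bound. ∎

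### *Proof of Remark 2*

Modify LUPI so that 1 wins if exactly two players choose it, and otherwise the lowest unique number above 1 wins. If the outsider always plays 1, the announcements are distributed as in LUPI without her. She receives half of the prizes won by number 1 in expectation.

In a LUPI equilibrium, $e^{-x_1}=\pi_1\le1/n$, so $x_1\ge\log n$. Number 1 therefore wins with probability $x_1\bar w/n\ge\bar w(\log n)/n$. Some number $k$ has $x_k\le n/K$, and

$$1/n\ge\pi_k\ge e^{-n/K}(1-\bar w).$$

For $K\ge2n/\log n$, this gives $\bar w\ge1-n^{-1/2}$. ∎

### *Proof of Proposition 5*

Let $h=n^{-2}$, $D=\lceil n^{3/2}\rceil$ and $M=\lceil n^3\rceil$, with $n$ sufficiently large.

*The game.* There are $2M$ *circle numbers*, identified with the integers modulo $2M$, and one *pointer* $k'$ for each circle number $k$.

- If exactly one player chooses a pointer, say $k'$, then $k$ wins provided that it is chosen.
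- If nobody chooses a pointer, then $k$ wins provided that it is chosen, at least one of $k-D,\dots,k-1$ is chosen, and none of $k+1,\dots,k+M$ is chosen.
- In all other cases nobody wins.

Of any two distinct circle numbers, one is at most $M$ steps ahead of the other. Hence there is at most one winning number.

*Good states.* Given a circle number $j$, say that $j-i$ has *age* $i$, for $1\le i\le2M$. Numbers of ages $M,\dots,2M-1$ are *old*. Define $u_1=2h$ and

$$u_{i+1}=\begin{cases}e^{-h/2}u_i&\text{if }i<2M-D,\\ e^{4nh}u_i&\text{if }2M-D\le i<2M.\end{cases}$$

For $i\ge M$,

$$u_i\le2h\exp\left(-h(M-1)/2+4nhD\right)\le e^{-n/3}.\tag{A6}$$

A state is *good for $j$* if the following conditions hold for the shares $p_k$.

- The pointers have total share at most $e^{-n}$.
- For every $i$, the number of age $i$ has share at most $u_i$.
- For $i\le D$, the number of age $i$ has share at least $l_i=(h/2)e^{-2hi}$.

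We have $l_i<u_i$ for $i\le D$, and $\sum_{i\le D}l_i<1<\sum_iu_i$. Hence some probability vector $y$ on the circle satisfies all these inequalities strictly.

When the outsider plays $k'$, only $k$ can win, and it does so with positive probability. From any state she can therefore add $\lfloor Ny_k\rfloor$ wins to each circle number $k$ in almost surely finite time. Taking $N$ large, she reaches a good state with total attraction as large as she likes. Call this a *reset*.

*Epochs.* Start from a state that is good for $j$, with total attraction $a$ so large that $b=\lceil ha\rceil\le1.1ha$. In an *epoch*, the outsider plays $j$ until $b$ prizes have been awarded. This takes finite time almost surely.

For the analysis, stop the epoch early if a number of some age $i<2M$ acquires attraction above $2u_ia$. Until then, (A6) and the definition of a good state bound the expected numbers of crowd players as follows.

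- At most $e^{-n/4}$ choose a pointer or an old number.
- At most $n(u_{2M}+1.1h)\le2/n$ choose $j$.
- At least $nDh/4\ge\sqrt n/4$ choose a number of age at most $D$.

The outsider wins if the first two groups are empty and the third is not. Her conditional winning probability in each round is therefore at least

$$1-e^{-n/4}-2/n-e^{-\sqrt n/4}\ge1-3/n.\tag{A7}$$

Next consider a number of age $i<2M-D$. It can win only if one crowd player chooses it and another chooses a pointer or a different old number. Indeed, when no pointer is chosen, ages $i\le M$ are blocked by $j$, and the $D$ numbers behind any age $M<i<2M-D$ are old.

Given that a prize is awarded, this number therefore wins with probability at most $3nu_ie^{-n/4}\le u_i/8$. A number of age $2M-D\le i<2M$ must at least be chosen, so it wins with conditional probability at most $3nu_i$.

Apply the Azuma–Hoeffding inequality to the stopped sequence of at most $b$ prizes. There are constants $C,c>0$, depending only on $n$, such that with probability at least $1-Ce^{-ca}$ all of the following hold.

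- Each number of age $i<2M-D$ wins at most $u_iha/4$ times.
- Each number of age $2M-D\le i<2M$ wins at most $4nu_iha$ times.
- The crowd wins at most $b/4$ prizes.

Call the epoch *successful* in this case. Since $4nh<1$, a successful epoch is not stopped early.

*A successful epoch ends in a state that is good for $j+1$.* Total attraction grows by a factor between $1+h$ and $e^{2h}$. A number of age $i<2M-D$ ends with share at most

$$u_i\,\frac{1+h/4}{1+h}\le e^{-h/2}u_i=u_{i+1}.$$

A number of age $2M-D\le i<2M$ ends with share at most $(1+4nh)u_i\le u_{i+1}$. Number $j$, whose new age is 1, ends with share at least $\tfrac34h/(1+h)\ge l_1$ and at most $u_{2M}+1.1h\le u_1$. The other lower bounds persist because $e^{-2h}l_i=l_{i+1}$. The pointers never win, so their share falls.

*The strategy.* The outsider begins with a reset. She moves from $j$ to $j+1$ after each successful epoch, and she resets after any other epoch. Total attraction grows by a factor of at least $1+h$ per epoch, so the failure probabilities are summable. By the Borel–Cantelli lemma, almost surely only finitely many epochs fail. Hence (A7) holds in every round from some point on, and the martingale strong law gives $\liminf Y_T/T\ge1-3/n$. ∎
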